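# Learning POMDP Models with Unboundedly Many Hidden States at a Nearly Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that learns a partially observable Markov decision process (POMDP) model of its human partner sees noisy measurements and does not know how many hidden states there are. When that number is unrestricted, the emission distributions crowd together, no observability constant is available, and estimating the transition probabilities takes exponentially many samples. We show that control is nevertheless learnable at a nearly parametric rate. Let the states form an arbitrary unknown subset of a cube, and let the transition law be Lipschitz in the state. For every smooth identifiable sensor, however ill-posed its inversion, $(H/\epsilon)^{2+o(1)}$ unlabeled episodes of length $H$ give a model that is $\epsilon$-accurate under all policies. For Gaussian emissions we also determine the subpolynomial factor. In dimension at least two, and for horizons between $\ln(1/\epsilon)$ and any fixed power of it, the minimax number of episodes with action set $A$ is
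$$\epsilon^{-2}\,|A|^{(1+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)}.$$

## I. INTRODUCTION

In human robot collaboration (HRC), the robot must anticipate how a person will respond to its actions. A POMDP describes this situation, but the model has to be learned from perception data, and the number of human behaviors is rarely known beforehand.

Zheng, Wu and Lin [1] proposed a framework for this task. They infer a set of motion patterns with Gaussian emissions, assign each measurement to a pattern, and count transitions. They then bound the optimality loss of the policy computed from the estimated model. Their bound grows with the number of states, and it treats the counts as counts of true states. It therefore leaves their motivating question open: can a near-optimal policy be learned from measurements alone when the number of states is unknown and possibly infinite?

The obstacle is that many patterns in a bounded workspace must overlap. Recovering the hidden dynamics is then a Gaussian deconvolution problem, whose error decreases only logarithmically with the amount of data.

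In this paper we answer the question under one condition on the dynamics: nearby states respond similarly to an action. We assume no separation, mixing, rank bound or bound on the number of states.

The contribution is twofold. First, $(H/\epsilon)^{2+o(1)}$ episodes suffice for every smooth identifiable sensor (Theorems 1 and 2). The exponent depends neither on the dimension nor on how badly conditioned the sensor is. Second, for Gaussian emissions we prove a lower bound that matches the subpolynomial factor, including the constant in its exponent (Theorem 3). Estimating the transition probabilities in the same class requires exponentially many episodes (Proposition 1).

The reason is as follows. A discrepancy between two state distributions can escape the sensor only by oscillating rapidly, and a Lipschitz transition shrinks a rapid oscillation. A discrepancy that stays hidden for several steps therefore becomes negligible. The sensor needs to be inverted only at a resolution much coarser than $\epsilon/H$.

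Section II discusses earlier work. Section III gives the definitions and Section IV states the problem. Section V contains the results and proofs. Section VI concludes.

## II. RELATED WORK

The framework of [1] uses the Bayesian non-parametric method of [2] to choose the states. If true states are supplied during training, finite POMDPs have polynomial sample complexity [3]. Without labels, combination locks give lower bounds exponential in the horizon [4].

Polynomial or quasi-polynomial bounds are known when the one-step or multi-step observation operator has a bounded inverse [5], [6], [7]. Polynomial bounds also hold for well-conditioned predictive state representations of bounded rank [8], [9], [10]. The closest result for our model is [8, Sec. 5.1.2], which treats Gaussian emissions with finitely many separated components. Results for large state spaces assume bounded bridge or link functions [11], [12]. Finite-window methods assume filter stability or positivity [13], [14]. The classes studied here have no positive observability constant and no finite rank.

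Without control, Gaussian deconvolution has logarithmic rates [15], while the density of a Gaussian mixture can be estimated at a nearly parametric rate [16]. Theorem 1 gives a counterpart of the latter fact for controlled trajectories, with polynomial dependence on their length. Consistency for non-parametric translation hidden Markov models is proved in [17]. Qualitative observability is related to filter stability in [18].

Several of our tools come from elsewhere. Lemma 1 uses a projection expansion of Nakajima–Zwanzig type [19]. Lemma 2 is an inequality of Ehrling type [20]. The likelihood elimination and operator telescoping in Lemma 4 follow [6], [8], [9], and its volume argument plays the role of the eluder argument in [6]. The lower bound combines locks [4], [21] with moment matching for Gaussian mixtures [22].

## III. PRELIMINARIES

Let $X=[-1,1]^d$ with the maximum norm. The total mass of the absolute value of a signed measure $v$ is denoted by $\|v\|_1$.

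**Definition 1.** An *observation function* is a jointly measurable family of probability densities $E(y|s)$, $s\in X$, with respect to a $\sigma$-finite measure $dy$ on a standard Borel space. It is *smooth* if $\int\|E(y|\cdot)\|_{C^q(X)}\,dy<\infty$ for every $q$. It is *identifiable* if $v=0$ is the only finite signed measure on $X$ with $\int E(\cdot|s)\,v(ds)=0$ almost everywhere.

Additive noise with any Schwartz density is smooth and identifiable. Indeed, if its convolution with $v$ vanishes, then the Fourier transform of $v$, which is entire, vanishes near the origin.

**Definition 2.** A *model* is a tuple $M=(S,A,b,T,E)$. Here $S\subseteq X$ is any nonempty Borel set, $A$ is a finite set with $|A|\ge2$, and $b$ is an initial distribution on $S$. The transition kernel $T$ on $S$ satisfies, for a fixed $L>0$,
$$\|T(\cdot|s,a)-T(\cdot|s',a)\|_1\le L|s-s'|. \tag{1}$$
An episode starts at $s_1\sim b$. At time $t$ the robot sees $y_t\sim E(\cdot|s_t)$ and chooses $a_t$, after which $s_{t+1}\sim T(\cdot|s_t,a_t)$. The episode ends with $y_H$.

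**Definition 3.** A *policy* $\pi$ chooses each action from the preceding observations and actions, possibly at random. Let $P^\pi_M$ be the law of $(y_1,a_1,\dots,y_H)$, and put
$$\operatorname{dist}(M,M')=\sup_\pi\|P^\pi_M-P^\pi_{M'}\|_1.$$
A *reward* is a measurable function of this sequence with values in $[0,1]$. Its expectation is $V_M^\pi$.

For functions $f(y_1,a_1,\dots,a_{n-1},y_n)$, define
$$\|f\|=\int\max_{a_1}\int\cdots\max_{a_{n-1}}\int|f|\;dy_n\cdots dy_1,$$
and let $\mathcal F_n$ be the resulting normed space. By backward induction, $\|f\|$ is the largest integral of $|f|$ along a deterministic policy. For vector-valued $f$ we use the $\ell_1$ norm inside the integral.

Let $\Phi_y$ multiply a measure on $S$ by $E(y|\cdot)$, and let $T_av=\int T(\cdot|s,a)\,v(ds)$. Define $F_nv\in\mathcal F_n$ by
$$F_nv=(\Phi_{y_n}T_{a_{n-1}}\Phi_{y_{n-1}}\cdots T_{a_1}\Phi_{y_1}v)(S).$$
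Then
$$\int\|\Phi_yv\|_1\,dy=\|v\|_1,\qquad \|F_1v\|\le\|F_2v\|\le\cdots\le\|v\|_1.$$
With primes denoting the objects of $M'$, we have $\operatorname{dist}(M,M')=\|F_Hb-F'_Hb'\|$.

We use the following standard facts.

- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- **Jackson's and Bernstein's inequalities [23].** A 1-Lipschitz function on $X$ is uniformly within $C_d/n$ of a polynomial of degree at most $n$ in each variable. Every polynomial $p$ of that degree satisfies $|p(z)|\le(1+2|z|)^{dn}\sup_X|p|$ on $\mathbb C^d$.
- **Hellinger distance.** The metric $h$ with $h^2(P,P')=1-\int\sqrt{dP\,dP'}$ satisfies $\|P-P'\|_1\le2\sqrt2\,h(P,P')$ and does not increase under marginalization.

## IV. PROBLEM FORMULATION

**Example 1.** In the driver assistance system of [1], identify each motion pattern with its mean marker position. Condition (1) says that two nearly equal postures lead to nearly equal responses to a warning. If the means are $\Delta$-separated, every transition function satisfies (1) with $L=2/\Delta$. The condition also allows infinitely many overlapping patterns. For instance, it holds when $s_{t+1}$ is the projection onto $X$ of a Lipschitz function of $(s_t,a_t)$ plus nondegenerate Gaussian noise.

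We consider two classes. In both, $S$, $b$ and $T$ are unknown.

- $\mathcal M_E$ contains all models with a given smooth identifiable observation function $E$.
- $\mathcal M_G$ contains all models with $E(\cdot|s)=\mathcal N(s,\Sigma)$, where the common covariance $\Sigma$ is unknown and has eigenvalues in a given interval $[1/B,B]$.

**Problem 1.** Given $H$ and $\epsilon,\delta\in(0,1)$, run as few episodes as possible, with adaptively chosen policies, and return an $\epsilon$-optimal policy with probability at least $1-\delta$. States are never revealed.

Throughout, $\ell=\ln(H/\epsilon)$. The quantities $d,L,|A|$ and $E$ or $B$ are fixed. Constants $C,c$ and asymptotic notation as $\ell\to\infty$ may depend on them. We take $\ell$ large, which can be arranged by decreasing $\epsilon$.

## V. MAIN RESULTS

We first show that the observable behavior of a model has subpolynomial dimension. We then show that short windows of observations determine long ones. These two facts lead to the learning procedure.

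### A. State space reduction

Rounding states to a grid of mesh $\epsilon/H$ would leave about $(H/\epsilon)^d$ states. We use a much coarser grid and keep the rounding error as a rapidly decaying memory term.

**Lemma 1.** Let $\xi=e^{-4\ell}$. There is an integer $D$, with $\ln D=o(\ell)$ for $\mathcal M_E$ and $\ln D=O(\sqrt{\ell\ln\ell})$ for $\mathcal M_G$, such that:

(a) For every model and $n\le H$, some linear operator $\tilde F_n$ of rank at most $D$ satisfies $\|F_nv-\tilde F_nv\|\le\xi\|v\|_1$ for all $v$.

(b) The class has a finite subset $\mathcal C$, with $\ln|\mathcal C|\le CD\ell$, such that every model is within distance $\xi$ of $\mathcal C$.

*Proof.* Put $\xi_0=e^{-8\ell}$, and for now fix the observation function.

*Approximating the sensor.* Choose bounded functions $\psi_j$ and integrable functions $g_j$ so that $\tilde E(y|s)=\sum_{j=1}^J\psi_j(s)g_j(y)$ satisfies
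$$\sup_s\int|E(y|s)-\tilde E(y|s)|\,dy\le\xi_0.$$
For smooth $E$, piecewise Taylor expansion gives $J\le C_q\xi_0^{-d/q}$ for every $q$. We may thus take $\ln J=o(\ell)$.

A Gaussian density is entire in $s$, and its maximum modulus on the polydisc of radius 2 is integrable in $y$, uniformly in $\Sigma$. By Cauchy's estimate, its Taylor polynomial of degree $n$ in each variable has error at most $C2^{-n}$. In this case $J=O(\ell^d)$.

*Splitting the transition.* Let $r=\lceil\sqrt{\ell/\ln(|A|J)}\rceil$ and $\omega=\xi_0^{1/r}$. Partition $X$ into $N\le C\omega^{-d}$ cells of diameter at most $\omega/L$. Let $Pv\in\mathbb R^N$ list the masses of the cells. Let $Q$ send the $i$th unit vector $\mathbf e_i$ to a point mass at a state in cell $i$, or at any state if that cell contains none. By (1),
$$T_a=T_aQP+U_a,\qquad\|U_av\|_1\le\omega\|v\|_1. \tag{2}$$

Define the $\mathbb R^N$-valued function
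$$K_nv=P\Phi_{y_n}U_{a_{n-1}}\Phi_{y_{n-1}}\cdots U_{a_1}\Phi_{y_1}v.$$
It satisfies $\|K_nv\|\le\omega^{n-1}\|v\|_1$. For $n\le r$, obtain $\tilde K_n$ by replacing $E$ with $\tilde E$. For $n>r$, put $\tilde K_n=0$. Then, for $n\le H$,
$$\|K_n-\tilde K_n\|\le\max\{(1+\xi_0)^n-1,\ \omega^r\}\le2H\xi_0. \tag{3}$$
For $n\le r$, each coordinate of $\tilde K_nv$ is, for each action sequence, a linear combination of the products $g_{j_1}(y_1)\cdots g_{j_n}(y_n)$. So $\tilde K_nv$ lies in a space of dimension at most $N(|A|J)^r$ that does not depend on $S,b,T$. Set
$$D=2r|A|N^2(|A|J)^r.$$
Then $\ln D=O(\sqrt{\ell\ln(|A|J)})$, as required.

*Proof of (a).* Fix a sequence of observations and actions. Define $N\times N$ matrices by $\Psi_{t,t}=I$ and
$$\Psi_{u,t}=P\Phi_{y_u}T_{a_{u-1}}\cdots\Phi_{y_{t+1}}T_{a_t}Q\qquad(t<u).$$
Expand $F_n$ by (2), grouping terms by the first time at which $T_aQP$ is selected. This gives
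$$F_nv=\sum_{u=1}^n\mathbf 1^\top\Psi_{n,u}K_uv,$$
where $u=n$ is the term in which it is never selected.

Under any policy, each entry of $\mathbf 1^\top\Psi_{n,u}$ is a probability density of $y_{u+1},\dots,y_n$. Multiplication by this row vector therefore does not increase the norm. Replacing $K_u$ by $\tilde K_u$ gives an operator of rank at most $D$, with error at most $2H^2\xi_0\le\xi$.

*Proof of (b).* Extend the notation to $t=0$ by letting $T_{a_0}Q$ send every $\mathbf e_i$ to $b$. For $0\le t<u\le H$, let $\Gamma_{u,t}=K_{u-t}T_{a_t}Q$, evaluated at times $t+1,\dots,u$. The same expansion gives
$$\Psi_{n,t}=\sum_{t<u\le n}\Psi_{n,u}\Gamma_{u,t}\qquad(t<n).$$
As block triangular matrices, $\Psi=(I-\Gamma)^{-1}$. For two models it follows that $\Psi-\Psi'=\Psi'(\Gamma-\Gamma')\Psi$, and hence
$$F_Hb-F'_Hb'=\sum_{t<u}\mathbf 1^\top\Psi'_{H,u}(\Gamma_{u,t}-\Gamma'_{u,t})\Psi_{t,0}\mathbf e_1.$$
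The outer factors are exact probability laws. Therefore
$$\operatorname{dist}(M,M')\le\sum_{t<u}\max_{i,a_t}\|(\Gamma_{u,t}-\Gamma'_{u,t})\mathbf e_i\|. \tag{4}$$

Describe a model by the functions $\tilde K_nb$ and $\tilde K_nT_aQ\mathbf e_i$ for $n\le\min(r,H)$. Each has norm at most 2, and their spaces have total dimension at most $D$. By the volumetric covering bound, the descriptions can be divided into at most $(C/\xi_0)^D$ groups, within each of which corresponding functions differ by at most $\xi_0$. By (3) and (4), two models in one group have distance at most $5H^3\xi_0\le\xi/2$. Choose one model from each nonempty group.

For $\mathcal M_G$, changing $\Sigma$ to $\Sigma'$ moves a model by at most $CH\|\Sigma-\Sigma'\|$. First round $\Sigma$ to one of $e^{O(\ell)}$ values, at cost $\xi/2$, and then apply the construction to each value. ∎

### B. Inversion of the observation function

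The following example shows why the sensor cannot be inverted at resolution $\epsilon/H$.

**Example 2.** For $\sigma=\pm1$, let $\nu^\sigma$ put mass $2^{1-k}\binom ki$ at $i/k$ for each $0\le i\le k$ with $(-1)^i=\sigma$. These probability measures have disjoint supports. Let $\phi$ be the standard normal density. Up to sign, $\phi*(\nu^+-\nu^-)$ is $2^{1-k}$ times the $k$th finite difference of $\phi$ with step $1/k$. Since $\|\phi^{(k)}\|_1\le\sqrt{k!}$,
$$\|\phi*\nu^+-\phi*\nu^-\|_1\le2^{1-k}k^{-k}\sqrt{k!}\le\tau_k:=2(2\sqrt k)^{-k}. \tag{5}$$

Such a discrepancy is nearly invisible. The next lemma shows that it also loses most of its mass in one transition.

**Lemma 2.** For every integer $k\ge2$ there is a finite $\Lambda_k\ge1$ such that every model in the class and every signed measure $v$ on $S$ satisfy
$$\int\max_a\|T_a\Phi_yv\|_1\,dy\le\frac{\|v\|_1}{k}+\Lambda_k\|F_1v\|. \tag{6}$$
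For $\mathcal M_G$ one may take $\ln\Lambda_k\le Ck\ln k$.

*Proof.* Let $\|v\|_*$ be the supremum of $\int f\,dv$ over 1-Lipschitz functions $f:X\to[-1,1]$.

If $|g|\le1$, the function $s\mapsto\int g\,dT(\cdot|s,a)$ is bounded by 1 and $L$-Lipschitz on $S$. It extends to $X$ with the same bounds. By duality,
$$\|T_a\Phi_yv\|_1\le C\|E(y|\cdot)\|_{C^1}\|v\|_*.$$
The left side of (6) is thus at most $C\|v\|_*$. It suffices to prove, for all $n\ge2$,
$$\|v\|_*\le(C/n)\|v\|_1+\lambda_n\|F_1v\|, \tag{7}$$
with $\lambda_n<\infty$, and with $\lambda_n\le n^{Cn}$ in the Gaussian case. We then take $n$ to be a constant multiple of $k$.

For $\mathcal M_E$, consider the signed measures on $X$ with $\|v\|_1\le1$ and $\|v\|_*\ge1/n$. They form a compact set in $\|\cdot\|_*$. The function $\|F_1v\|$ is continuous on this set because $\|F_1v\|\le C\|v\|_*$, and it is positive by identifiability. The reciprocal of its minimum serves as $\lambda_n$.

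For $\mathcal M_G$, take a test function $f$ and its Jackson polynomial $p$. Let $Z,Z'$ be independent with law $\mathcal N(0,\Sigma)$, and put $\tilde p(y)=\mathbb E\,p(y+\mathrm iZ)$. The law of $Z'+\mathrm iZ$ is invariant under multiplication by unit complex numbers, so $\mathbb E\,\tilde p(s+Z')=p(s)$.

Bernstein's inequality and Gaussian moment bounds give
$$|\tilde p(y)|\le n^{Cn}\quad(|y|\le n+1),\qquad \mathbb E\,\tilde p(s+Z')^2\le n^{Cn}\quad(s\in X).$$
Let $g(y)=\tilde p(y)\mathbf 1\{|y|\le n+1\}$. By Cauchy–Schwarz,
$$\Big|\int g(y)E(y|s)\,dy-f(s)\Big|\le \frac Cn+n^{Cn}e^{-cn^2}\le \frac{C'}n.$$
Integrating against $v$ and using $|g|\le n^{Cn}$ proves (7). ∎

Iterating (6) improves the accuracy without increasing the inversion constant by more than a factor of two.

**Lemma 3.** Let $\Lambda=2\Lambda_k$ and $\eta\ge\max(k^{-m},\xi)$. For every model and $m\le n\le H$ there is a linear map $G_n:\mathcal F_m\to\mathcal F_n$, with $G_m$ the identity, such that
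$$\|G_n\|\le D\Lambda,\qquad\|G_nF_mv-F_nv\|\le3D\eta\|v\|_1. \tag{8}$$

*Proof.* Fix a deterministic policy. Let $u_0=\|v\|_1$, and let
$$u_j=\int\|T_{a_j}\Phi_{y_j}\cdots T_{a_1}\Phi_{y_1}v\|_1\,dy_1\cdots dy_j$$
along that policy. For $j<m$, Lemma 2 gives
$$u_{j+1}\le u_j/k+\Lambda_k\|F_{j+1}v\|\le u_j/k+\Lambda_k\|F_mv\|.$$
The integral of $|F_nv|$ along the policy is at most $u_m$. Hence
$$\|F_nv\|\le\Lambda\|F_mv\|+\eta\|v\|_1. \tag{9}$$

For $n>m$, choose an Auerbach basis $(f_i)$ of the range of $\tilde F_n$. Extend its coordinate functionals to functionals $f_i^*$ of norm one on $\mathcal F_n$. The projection $\Pi=\sum_if_if_i^*$ has norm at most $D$, so $\|F_n-\Pi F_n\|\le(1+D)\eta$.

By (9), the functional $(F_mv,v)\mapsto f_i^*(F_nv)$ has norm at most one when pairs $(f,v)$ are normed by $\Lambda\|f\|+\eta\|v\|_1$. The Hahn–Banach theorem gives
$$f_i^*(F_nv)=\alpha_i(F_mv)+\beta_i(v),\qquad\|\alpha_i\|\le\Lambda,\quad\|\beta_i\|\le\eta.$$
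Put $G_n=\sum_if_i\alpha_i$. Then $\|G_n\|\le D\Lambda$ and $\|G_nF_m-\Pi F_n\|\le D\eta$, which proves (8). ∎

### C. Model estimation

For $\mathcal M_E$, let $k\le\ell$ tend to infinity slowly enough that $\ln\Lambda_k=o(\ell)$. For $\mathcal M_G$, let $k=\lceil\ell/\ln^3\ell\rceil$, so that $\ln\Lambda_k=O(\ell/\ln^2\ell)$. Set
$$\Lambda=2\Lambda_k,\qquad K=\lceil3D\ell\rceil,\qquad\eta=\frac{\epsilon}{160HKD^2\Lambda},$$
$$m=\Big\lceil\frac{\ln(1/\eta)}{\ln k}\Big\rceil,\qquad\gamma=\eta|A|^{-m/2},\qquad w=\big\lceil\gamma^{-2}\ln(8(K+1)|\mathcal C|)\big\rceil.$$
Since $\ln(1/\eta)=(1+o(1))\ell$, Lemma 3 applies.

To *test* a policy, run it for $w$ episodes and find a maximum likelihood model in $\mathcal C$. Discard every model whose episode law under this policy is at Hellinger distance more than $\gamma$ from that of the maximizer.

When $H>m$, let $\pi^\circ$ denote the following variant of a policy $\pi$. It draws and records a uniform time $t\in\{1,\dots,H-m\}$, follows $\pi$ for $a_1,\dots,a_{t-1}$, and acts uniformly afterwards.

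The procedure is as follows.

1. Test the uniformly random policy.
2. If two surviving models have distance more than $\epsilon/2$, choose a deterministic policy $\pi$ attaining their distance and test $\pi^\circ$. Repeat this step at most $K$ times. Skip it if $H\le m$.
3. Return any survivor, or an arbitrary model if none remains.

**Lemma 4.** If the true model $M$ belongs to $\mathcal C$, then with probability at least $7/8$ the output is within distance $\epsilon/2$ of $M$.

*Proof.* Consider one test. By Markov's inequality for the square root of the likelihood ratio, a model at Hellinger distance more than $\gamma$ from $M$ has likelihood at least that of $M$ with probability at most $e^{-w\gamma^2}$. A union bound shows that, with probability at least $7/8$, the model $M$ is never discarded and every survivor is within Hellinger distance $2\gamma$ of $M$ under each tested policy. We work on this event.

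For an episode prefix, replacing $m$ uniform actions by a deterministic rule multiplies the squared Hellinger distance by at most $|A|^m$. Also,
$$2\sqrt2\,|A|^{m/2}\cdot2\gamma\le6\eta. \tag{10}$$
If $H\le m$, the first test therefore leaves only models within distance $6\eta\le\epsilon/2$ of $M$. Assume now that $H>m$. It suffices to show that Step 2 cannot be performed $K$ times.

*A seminorm that measures the error.* Fix a survivor $M'$, and let $G_n$ be its maps from Lemma 3. For $f\in\mathcal F_{m+1}$, obtain $f^-\in\mathcal F_m$ by fixing the last action and integrating out the last observation. For $m<n\le H$, define
$$(\Delta_nf)(y,a,\cdot)=G_{n-1}\big(f(y,a,\cdot)\big)-(G_nf^-)(y,a,\cdot).$$
Let $\Theta(f)=\max_n\|\Delta_nf\|$. This is a seminorm. Since $(F'_nv)(y,a,\cdot)=F'_{n-1}T'_a\Phi'_yv$, the bounds (8) give
$$\Theta(f)\le2D\Lambda\|f\|,\qquad\Theta(F'_{m+1}v)\le6D\eta\|v\|_1. \tag{11}$$

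Along a deterministic policy $\pi$, let
$$q_t=T_{a_{t-1}}\Phi_{y_{t-1}}\cdots T_{a_1}\Phi_{y_1}b,$$
and define $q'_t$ likewise in $M'$. Write $\langle\,\cdot\,\rangle_\pi$ for integration over $y_1,\dots,y_{t-1}$ along $\pi$, followed by averaging over $1\le t\le H-m$. In particular, $\langle\|q_t\|_1\rangle_\pi=\langle\|q'_t\|_1\rangle_\pi=1$.

Regard $p_t=G_{H-t+1}F_mq_t$ as a function of the whole episode. Then
$$p_{H-m+1}=F_Hb,\qquad p_{t+1}-p_t=\Delta_{H-t+1}F_{m+1}q_t.$$
The first test and (10) give $\|F_mb-F'_mb'\|\le6\eta$. By (8), $\|p_1-F'_Hb'\|\le9D\Lambda\eta$. Telescoping yields
$$\|P^\pi_M-P^\pi_{M'}\|_1\le9D\Lambda\eta+H\langle\Theta(F_{m+1}q_t)\rangle_\pi. \tag{12}$$

Suppose that $\bar\pi^\circ$ has already been tested. For each $t$, the integral of $\|F_{m+1}q_t-F'_{m+1}q'_t\|$ along $\bar\pi$ is the $L_1$ distance between two laws of $y_1,\dots,y_{t+m}$. The policy in question follows $\bar\pi$ and then uses a deterministic rule for $m$ actions. By (10) and Jensen's inequality over $t$,
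$$\langle\|F_{m+1}q_t-F'_{m+1}q'_t\|\rangle_{\bar\pi}\le6\eta.$$
Together with (11), this gives
$$\langle\Theta(F_{m+1}q_t)\rangle_{\bar\pi}\le18D\Lambda\eta. \tag{13}$$

*Each repetition doubles a volume.* Let $W$ be the range of the operator $\tilde F_{m+1}$ of the true model, and let $\mathcal B$ be its unit ball. For $\varphi\in W^*$, put
$$\rho_\pi(\varphi)=\langle|\varphi(\tilde F_{m+1}q_t)|\rangle_\pi.$$
This is the support function of a symmetric compact convex set $Z_\pi\subseteq2\mathcal B$. Neither $W$ nor $Z_\pi$ depends on $M'$.

Suppose Step 2 selects $\pi$. One of the two survivors, say $M'$, satisfies $\|P^\pi_M-P^\pi_{M'}\|_1>\epsilon/4$. Use its seminorm $\Theta$. Replacing $F_{m+1}$ by $\tilde F_{m+1}$ changes the averages in (12) and (13) by at most $2D\Lambda\eta$. Thus
$$\langle\Theta(\tilde F_{m+1}q_t)\rangle_\pi\ge\frac\epsilon{8H},\qquad\langle\Theta(\tilde F_{m+1}q_t)\rangle_{\bar\pi}\le20D\Lambda\eta$$
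for every previously selected $\bar\pi$.

Auerbach's lemma, applied to $W$ modulo the kernel of $\Theta$, gives at most $D$ functionals with $|\varphi_i|\le\Theta\le\sum_j|\varphi_j|$ on $W$. One of them, $\varphi$, therefore satisfies
$$\rho_\pi(\varphi)\ge\frac\epsilon{8HD},\qquad\rho_{\bar\pi}(\varphi)\le20D\Lambda\eta,\qquad\|\varphi\|\le2D\Lambda.$$

Let $\mathcal K=\eta\mathcal B+\sum_{\bar\pi}Z_{\bar\pi}$, where the sum has fewer than $K$ terms. On $\mathcal K$ we have $|\varphi|\le20KD\Lambda\eta=\epsilon/(8HD)$. Choose $z\in Z_\pi$ with $\varphi(z)=\rho_\pi(\varphi)$. The sets $\mathcal K+z$ and $\mathcal K-z$ lie in $\mathcal K+Z_\pi$, on opposite sides of $\{\varphi=0\}$. Adding $Z_\pi$ thus at least doubles the volume.

After $K$ repetitions we would have
$$2^K\le(1+2K/\eta)^D\le e^{2D\ell},$$
which contradicts $K\ge3D\ell$. ∎

### D. Performance analysis using the estimated model

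**Theorem 1.** There is a procedure that returns, with probability at least $1-\delta$, a model $\bar M$ in the class with $\operatorname{dist}(M,\bar M)\le\epsilon$. The number of episodes is at most
$$(H/\epsilon)^{2+o(1)}\ln(2/\delta)\quad\text{for }\mathcal M_E,$$
and at most
$$(H/\epsilon)^2\,|A|^{(1+o(1))\ell/\ln\ell}\,\ln(2/\delta)\quad\text{for }\mathcal M_G.$$

*Proof.* The procedure of Section V-C uses at most
$$(K+1)w\le(H/\epsilon)^2|A|^m(D\Lambda\ell)^{O(1)}$$
episodes, where $m=(1+o(1))\ell/\ln k$. For $\mathcal M_E$, the last two factors are $e^{o(\ell)}$. For $\mathcal M_G$, we have $\ln k=(1-o(1))\ln\ell$ and $\ln(D\Lambda\ell)=o(\ell/\ln\ell)$. This gives the stated counts, apart from the factor involving $\delta$.

Choose $M^\circ\in\mathcal C$ within distance $\xi=e^{-4\ell}$ of $M$. There are at most $e^{3\ell}$ episodes, so the runs under $M$ and $M^\circ$ can be coupled to agree except with probability $e^{-\ell}\le1/8$. By Lemma 4, the output is within $\epsilon/2+\xi\le\epsilon$ of $M$ with probability at least $3/4$.

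Finally, make $O(\ln(2/\delta))$ independent runs at accuracy $\epsilon/3$. Return an output that is within $2\epsilon/3$ of more than half of the outputs. With probability at least $1-\delta$, more than half of the runs succeed. Such an output then exists and is within $\epsilon$ of $M$. ∎

**Theorem 2.** On the event in Theorem 1, the following holds for all rewards simultaneously. Every $\zeta$-optimal policy for $\bar M$ is $(\epsilon+\zeta)$-optimal for $M$.

*Proof.* Rewards lie in $[0,1]$, so $|V_M^\pi-V_{\bar M}^\pi|\le\epsilon/2$ for every $\pi$. If $\bar\pi$ is $\zeta$-optimal for $\bar M$, then every policy $\pi$ satisfies
$$V_M^\pi\le V_{\bar M}^\pi+\epsilon/2\le V_{\bar M}^{\bar\pi}+\zeta+\epsilon/2\le V_M^{\bar\pi}+\zeta+\epsilon.\qquad∎$$

**Remark.** Both theorems remain true if each measurement comes with a signal $o$ from a fixed finite set, conditionally independent of $y$ given the state, whose unknown probabilities $p(o|s)$ are $L$-Lipschitz. In Lemma 1, use the functions $g_j(y)\mathbf 1\{o=o'\}$ and absorb $p(o'|s)$ into $\psi_j$. In Lemma 2, the extra factor is Lipschitz and $\|F_1v\|$ can only increase. This covers a reward that depends on the hidden state when binary feedback with that mean is observed.

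### E. Lower bounds on the training data

The factor $|A|^m$ in Theorem 1 is the cost of trying all action sequences over a window. The next theorem shows that this cost is necessary.

**Theorem 3.** Let $d\ge2$, $\ell_0=\ln(1/\epsilon)$ and $\ell_0\le H\le1/\epsilon$. There are a known reward and a family of models in $\mathcal M_G$, with $\Sigma=I$ and a common known set of $O(\ell_0^2)$ states, with the following property. Every procedure that uses at most $n$ episodes and returns an $\epsilon$-optimal policy with probability at least $2/3$ in each of these models has
$$n\ge\epsilon^{-2}|A|^{(1-o(1))\ell_0/\ln\ell_0}.$$

*Proof.* Let
$$k=\lceil\ell_0\rceil,\qquad\theta_0=\frac{\min(L,1)}{2k},\qquad\kappa=\int_0^1\phi.$$
In this proof, $m$ is the largest integer with $\kappa\theta_0^m\ge4\epsilon$. Choose $\theta\in(0,\theta_0]$ with $\kappa\theta^m=4\epsilon$. Then $m=(1+o(1))\ell_0/\ln\ell_0$, and $m+1\le\min(k,H)$ for small $\epsilon$.

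*The models.* For $0\le i\le k$ and $1\le j\le m$, the state $(i/k,j/k,0,\dots,0)$ has *stage* $j$ and *sign* $(-1)^i$. Let $\nu_j^\pm$ be the measures of Example 2 placed on stage $j$. Stage $m+1$ has the two states $(\pm1,0,\dots,0)$, with signs $\pm1$ and point masses $\nu_{m+1}^\pm$.

Let $\nu$ be the average of these $2(m+1)$ measures, and let $b=\nu_1^+$. For a code $c\in A^m$ and a state $s$ of stage $j$ and sign $\sigma$, put
$$T_c(\cdot|s,a)=\begin{cases}\nu+\dfrac{\theta\sigma}2(\nu_{j+1}^+-\nu_{j+1}^-),&j\le m\text{ and }a=c_j,\\[4pt] \nu,&\text{otherwise.}\end{cases}$$
These are probability measures because $\theta(m+1)\le1/2$. Any two of them differ by at most $2\theta\le L/k$, and distinct states are at least $1/k$ apart. So (1) holds. The reward is 1 if the first coordinate of $y_{m+1}$ is positive, and 0 otherwise.

*Removing the visible part of the sign.* The pair (stage, sign) is a controlled Markov chain. Given this pair, the observation has the density $g_j^\sigma$ of $\nu_j^\sigma*\mathcal N(0,I)$. Put
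$$g_j=\frac{g_j^++g_j^-}2,\qquad g=\frac1{m+1}\sum_{j=1}^{m+1}g_j,\qquad f=\frac{g_{m+1}^+-g_{m+1}^-}2.$$
Define an *ideal* model by replacing $g_j^\pm$ with $g_j$ for $j\le m$. By (5), this changes each episode law by at most $H\tau_k$.

We may assume $n\le\epsilon^{-3}$. Since $\tau_k$ is smaller than every fixed power of $\epsilon$, we have $nH\tau_k=o(1)$ and $H\tau_k=o(\epsilon)$. In each ideal model, the procedure therefore returns a $(1+o(1))\epsilon$-optimal policy with probability at least $2/3-o(1)$.

*The ideal likelihood.* Expand the product of transitions into copies of $\nu$ and perturbation terms, and sum over signs. A maximal run of perturbation terms contributes zero if it begins after time 1, since its initial sign is then uniform and unobserved. It also contributes zero if it ends before stage $m+1$. The only remaining run goes from time 1 to time $m+1$.

The ideal density is thus $p_0(1+Y_c)$, where $p_0=g_1(y_1)\prod_{t=2}^Hg(y_t)$ and
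$$Y_c=\mathbf 1\{(a_1,\dots,a_m)=c\}\;\theta^m\,\frac{f(y_{m+1})}{g(y_{m+1})}\prod_{t=2}^m\frac{g_t(y_t)}{g(y_t)}.$$
It follows that the value of $\pi$ is a constant plus $4\epsilon\,w_c(\pi)$. Here $w_c(\pi)$ is the probability that $\pi$ plays $c$ on independent observations $y_t\sim g_t$.

A successful output has $w_c(\pi)>1/2$. Since $\sum_cw_c(\pi)=1$, the events $\{w_c(\pi)>1/2\}$ are disjoint for different codes.

*The information in an episode.* For $t,j\le m$, the densities $g_t$ and $g_j$ differ only by a shift of at most $m/k$ in an independent Gaussian coordinate. Hence $\int g_t^2/g_j\le e^{(m/k)^2}$. By convexity,
$$\int g_t^2/g\le(1+1/m)e^{(m/k)^2}.$$
Also $g_t/g\le m+1$ and $|f|/g\le m+1$, so $|Y_c|\le1/2$ and $\int f^2/g\le m+1$. Under $p_0$ the observations are independent. For every policy, therefore,
$$\sum_c\mathbb E_0Y_c^2\le\chi:=e(m+1)e^{m^3/k^2}\theta^{2m}=\epsilon^2e^{o(m)}.$$

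We have $\mathbb E_0Y_c=0$ and $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$. By the chain rule, the Kullback–Leibler divergences of the whole run under $p_0$ from the runs under the codes sum to at most $n\chi$. Pinsker's and Jensen's inequalities give
$$\frac23-o(1)-|A|^{-m}\le\sqrt{\frac{n\chi}{2|A|^m}}.$$
Thus $n\ge|A|^m/(2\chi)$ for small $\epsilon$, which is the stated bound. ∎

When $H\ge\ell_0$ and $\ln H=o(\ell_0/\ln\ell_0)$, Theorems 1–3 determine the minimax number of episodes for $\mathcal M_G$, with $d\ge2$ and $\delta=1/3$, as
$$\epsilon^{-2}\,|A|^{(1+o(1))\ell_0/\ln\ell_0}.$$

The last result shows that this rate cannot be obtained by first estimating the transition probabilities, as is done in [1]. It also shows why the reward must be observable.

**Proposition 1.** Consider $\mathcal M_G$ with $H\ge2$, a known finite state set, $\Sigma=I$, and success probability $2/3$. In the worst case:

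(a) Estimating every transition probability within $\alpha$ requires $e^{\Omega(1/\alpha^2)}/H$ episodes.

(b) Finding an $\epsilon$-optimal policy for a known 1-Lipschitz function of the hidden state $s_2$, without reward feedback, requires $e^{\Omega(1/\epsilon)}/H$ episodes.

*Proof.* Place the states of Example 2 on the first axis, and take $b=(\nu^++\nu^-)/2$. In model $M_\pm$, one distinguished action draws the next state from $\nu^\pm$, and all other actions draw it from $\nu^\mp$. By (5), distinguishing the two models requires $\Omega(1/(H\tau_k))$ episodes.

Some transition probability differs between the models by $2^{1-k}\binom k{\lfloor k/2\rfloor}\ge c/\sqrt k$. Taking $k$ to be a small multiple of $\alpha^{-2}$ proves (a).

For (b), let the reward be the distance from the first coordinate of $s_2$ to the nearest even multiple of $1/k$. The better choice of action gains $1/k$, and it differs between the two models. If $\epsilon<1/(2k)$, no policy is $\epsilon$-optimal in both. Take $k=\lfloor1/(3\epsilon)\rfloor$. ∎

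## VI. CONCLUSIONS

We showed that a POMDP with Lipschitz transitions and a smooth identifiable sensor can be learned for control from $(H/\epsilon)^{2+o(1)}$ unlabeled episodes, with no bound on the number of states and no separation between them. For Gaussian emissions, the leading term in the exponent of the remaining factor is exact, although the transition probabilities themselves are exponentially hard to estimate.

The results concern sample complexity. The procedure searches a large model class, and the lower-order terms may grow quickly with the dimension and the Lipschitz constant. We have not determined the optimal power of $H$, and we have not treated state-dependent covariances or autoregressive emissions.

## REFERENCES

[1] W. Zheng, B. Wu and H. Lin, "POMDP model learning for human robot collaboration," arXiv:1803.11300, 2018.

[2] E. Fox, M. Hughes, E. Sudderth and M. Jordan, "Joint modeling of multiple time series via the beta process with application to motion capture segmentation," *Ann. Appl. Stat.*, 2014.

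[3] J. Lee, A. Agarwal, C. Dann and T. Zhang, "Learning in POMDPs is sample-efficient with hindsight observability," *ICML*, 2023.

[4] A. Krishnamurthy, A. Agarwal and J. Langford, "PAC reinforcement learning with rich observations," *NeurIPS*, 2016.

[5] C. Jin, S. Kakade, A. Krishnamurthy and Q. Liu, "Sample-efficient reinforcement learning of undercomplete POMDPs," *NeurIPS*, 2020.

[6] Q. Liu, A. Chung, C. Szepesvári and C. Jin, "When is partially observable reinforcement learning not scary?" *COLT*, 2022.

[7] N. Golowich, A. Moitra and D. Rohatgi, "Learning in observable POMDPs, without computationally intractable oracles," *NeurIPS*, 2022.

[8] Q. Liu, P. Netrapalli, C. Szepesvári and C. Jin, "Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making," arXiv:2209.14997; *STOC*, 2023.

[9] F. Chen, Y. Bai and S. Mei, "Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms," *ICLR*, 2023.

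[10] W. Zhan, M. Uehara, W. Sun and J. Lee, "PAC reinforcement learning for predictive state representations," *ICLR*, 2023.

[11] Q. Cai, Z. Yang and Z. Wang, "Reinforcement learning from partial observation: Linear function approximation with provable sample efficiency," *ICML*, 2022.

[12] M. Uehara, A. Sekhari, J. Lee, N. Kallus and W. Sun, "Provably efficient reinforcement learning in partially observable dynamical systems," *NeurIPS*, 2022.

[13] A. Kara, E. Bayraktar and S. Yüksel, "Near optimal approximations and finite memory policies for POMDPs with continuous spaces," arXiv:2410.02895, 2024.

[14] P. Jordan and M. Kamgarpour, "Model-based learning of near-optimal finite-window policies in POMDPs," arXiv:2604.01024, 2026.

[15] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, 1991.

[16] S. Ghosal and A. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Ann. Statist.*, 2001.

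[17] É. Gassiat, S. Le Corff and L. Lehéricy, "Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space," *JMLR*, 2020.

[18] R. van Handel, "Observability and nonlinear filtering," *Probab. Theory Related Fields*, 2009.

[19] R. Zwanzig, "Ensemble method in the theory of irreversibility," *J. Chem. Phys.*, 1960.

[20] G. Ehrling, "On a type of eigenvalue problems for certain elliptic differential operators," *Math. Scand.*, 1954.

[21] F. Chen, H. Wang, C. Xiong, S. Mei and Y. Bai, "Lower bounds for learning in revealing POMDPs," *ICML*, 2023.

[22] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, 2020.

[23] A. F. Timan, *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.
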